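# Linear model predictive safety certification with sharp bounds on the cumulative intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive safety certification (MPSC) keeps a disturbed linear system within its constraints by making the smallest admissible change to each learning input. Over $T$ steps these changes can accumulate linearly, even when a bounded total would suffice. We construct safe filters that bound the sum of the $p$-th powers of the changes in terms of $V$, the least sum attainable in the same certified set with knowledge of the future. The certified set is assumed to be compact, convex and invariant, and to contain the tube of a stabilizing feedback in its interior.

Let the system matrix have spectral radius at most one, let $\nu$ be the size of its largest Jordan block on the unit circle, and put $s=\max\{1,p\nu\}$. For a polytopic certified set whose interior can be regained in bounded time, we obtain the order $V+V^{1/s}T^{1-1/s}$ for $V\ge1$. For general convex sets with this return property, $s$ is replaced by $s+1$. Without the return property, the latter bound holds for interior initial states up to a factor $\log T$. This case covers the maximal safe set.

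For deterministic filters started at the origin, with zero an admissible disturbance, the first order is optimal on every instance and the second on some instances. A spectral radius above one then forces linear growth.

## I. Introduction

Learning-based controllers are difficult to analyze, which is an obstacle wherever constraints must never be violated. A safety filter removes this obstacle by examining each proposed input and changing it when necessary. Since every change distorts the experiment or task that the learner intended, a filter should also intervene little.

The MPSC scheme of Wabersich and Zeilinger [1] applies the closest input for which a tube-based backup plan exists. Their main result, [1, Theorem III.5], establishes constraint satisfaction for all times. It does not bound the total intervention, and minimizing each change separately does not yield such a bound. In Section V the scheme intervenes at every second step forever, although three changes would have been enough.

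*Contributions:* We strengthen the safety theorem by a guarantee on the cumulative intervention. The benchmark, defined in Section II, is the best certified trajectory in hindsight, which may touch the boundary of the certified set. Section III proves the following bounds for spectral radius at most one and a tube lying strictly inside the certified set. Here $\Phi_a(V,T)=V+V^{1/a}T^{1-1/a}$ and $V\ge1$.

| Certified set | Order of the bound | Optimality, in the sense of Theorem III.9 |
|---|---|---|
| convex, interior initial state | $\Phi_{s+1}\log(T+1)$ | up to the logarithm, on some instances |
| convex, with return property | $\Phi_{s+1}$ | on some instances |
| polytopic, with return property | $\Phi_s$ | on every instance |

Section IV shows that these results cover the setting of [1] whenever the tube lies strictly inside the constraints. The first row applies to the maximal safe set. For the usual terminal sets, the last row applies to a set containing the safe set of [1]. The guarantees concern the order in $V$ and $T$. Their constants depend on the instance, and no real-time implementation is claimed.

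*Related work:* One line of research enlarges the safe set, for example by optimizing over affine feedback [2]. Convergence of backward reachable sets to the maximal safe set is studied in [3]. A second line addresses myopic interventions through a multi-step objective [4] or a learned cost-to-go [5]. To our knowledge, none of these works bounds the cumulative intervention for arbitrary learning signals in terms of the hindsight optimum.

In online control, competitive ratios are known without hard constraints [6], [7]. Under robust constraints, the benchmarks in [8], [9] are linear policies and sequences of steady states. We compare with all certified trajectories.

Several of our ingredients have precedents. Simulating the unconstrained response and steering towards it is the principle of model recovery anti-windup [10]. Convex combinations of admissible trajectories underlie interpolating control [11]. We use Sellke's theorem on chasing convex functions [12], see also [13], and the work functions employed there. Counting updates through a shrinking volume is the center-of-gravity argument, used for online tracking in [14]. The different behavior of neutrally stable plants and integrator chains is familiar from finite-gain stabilization under saturation [15].

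*Notation:* The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\oplus$ is the Minkowski sum. Sums over $k<T$ start at $k=0$. The letter $c$ denotes positive constants that may change between occurrences. They depend on the system, the certified set, $p$ and the data in the assumptions, but never on $T$ or the signals.

## II. Problem description

We study the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,\tag{1}$$
with a nonempty compact set $\mathcal W$. States and inputs must remain in bounded polytopes $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$. The state is measured, so $w(k-1)$ is known at time $k$. As in [1], the learning input is an arbitrary signal $u_L(k)\in\mathbb R^m$, revealed at time $k$.

**Definition II.1.** A nonempty compact convex set $\mathcal C\subseteq\mathbb X\times\mathbb U$, with projection $\mathcal X$ onto the state space, is a *certified set* if
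$$\{Ax+Bu\}\oplus\mathcal W\subseteq\mathcal X\quad\text{for all }(x,u)\in\mathcal C.\tag{2}$$
A trajectory is *certified* if its state-input pairs lie in $\mathcal C$. A *filter for $\mathcal C$* is a deterministic causal control law that produces a certified trajectory for every $x(0)\in\mathcal X$, every learning signal and every disturbance sequence.

A filter thus guarantees constraint satisfaction for all times on the safe set $\mathcal X$. The MPSC law
$$\kappa(x,u_L)=\arg\min_u\{\|u-u_L\|:(x,u)\in\mathcal C\}$$
is one such filter. For a fixed $p\ge1$ we compare
$$J(T)=\sum_{k<T}\|u(k)-u_L(k)\|^p\quad\text{with}\quad V(T)=\min\sum_{k<T}\|\bar u(k)-u_L(k)\|^p.$$
The minimum runs over all *comparators*, meaning certified trajectories $(\bar x,\bar u)$ with the same initial state and disturbances. Both sums use the realized learning signal. The value $V(T)$ is nondecreasing in $T$ and known at time $T-1$.

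Set $\nu=0$ if $A$ is Schur stable and $\nu=\infty$ if its spectral radius exceeds one. Otherwise, let $\nu$ be the largest size of a Jordan block with an eigenvalue of modulus one. Define
$$s=\max\{1,p\nu\},\qquad \Phi_a(V,T)=V+V^{1/a}T^{1-1/a},\qquad\Phi_\infty(V,T)=V+T.$$
Let $D$ be the diameter of $\mathcal C$, and write $d=\bar u-u_L$ for an optimal comparator. Every filter satisfies
$$\|u(k)-u_L(k)\|\le D+\|d(k)\|,\tag{3}$$
and hence $J(T)\le c\,\Phi_\infty(V(T),T)$. We ask how far this bound can be improved.

## III. Model predictive safety certification with bounded intervention

The construction has two layers. The upper layer selects a reference that is driven by the unmodified learning input and stays close to $\mathcal C$. The reference may jump, which compensates for past corrections that the comparator made with its knowledge of the future. The lower layer follows the reference through a convex combination of two certified trajectories, so safety does not depend on the quality of the reference.

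### A. Certification scheme for convex sets

**Assumption III.1.** There are a matrix $K$ with $A_K=A+BK$ Schur stable, a nonempty compact set $\Omega$ with $A_K\Omega\oplus\mathcal W\subseteq\Omega$, and $\rho>0$ such that $\{(e,Ke)\}\oplus\rho\mathbb B\subseteq\mathcal C$ for all $e\in\Omega$.

Some of the results also use the following return property. After decreasing $\rho$, the same value serves in both assumptions.

**Assumption III.2.** There are $H\ge1$ and a causal backup law that, for every $x(0)\in\mathcal X$ and all disturbances, generates a certified trajectory with $\{x(H)\}\oplus\rho\mathbb B\subseteq\mathcal X$.

Let $\nu<\infty$. Let $E$ and $E_s$ be the real invariant subspaces of $A$ for the eigenvalues on and inside the unit circle. Put $n_0=\dim E$, and let $\Pi$ project onto $E$ along $E_s$. Negative powers of $A$ are taken on $E$.

Let $\hat x$ be the solution of (1) from $x(0)$ under $u=u_L$, and let $\phi(x,u)$ be the distance from $(x,u)$ to $\mathcal C$. We consider references and violations of the form
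$$r(k)=\hat x(k)+A^k\zeta(k),\qquad f_k(\zeta)=\phi\big(\hat x(k)+A^k\zeta,\,u_L(k)\big),\qquad\zeta\in E.\tag{4}$$
While $\zeta(k)$ is constant, $r$ solves (1) under $u_L$. For $\nu=0$ the only choice is $\zeta=0$.

For $\nu\ge1$, divide time into consecutive *windows* of integer length $\tau\ge\nu$ and define norms on $E$ by
$$\|\zeta\|_k=\sup\{\|A^i\zeta\|:\ i\text{ lies in the window of }k\}.$$
For $\nu=1$ we also allow a single window, $\tau=\infty$, with $\tau^{\nu-1}=1$.

**Lemma III.3.** *If $\nu=0$, then $\sum_{k<T}f_k(0)^p\le cV(T)$. If $1\le\nu<\infty$, the following hold with constants independent of $\tau$.*

*(i) The function $f_k$ is convex and 1-Lipschitz for $\|\cdot\|_k$. The unit balls of these norms have equal volume, and the norms of adjacent windows differ by at most a constant factor $c_0$.*

*(ii) For every $T$ there is a sequence $\bar\zeta$ with $\bar\zeta(-1)=\bar\zeta(0)=0$ such that*
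$$G:=\sum_{k<T}\Big(f_k(\bar\zeta(k))+\|\bar\zeta(k)-\bar\zeta(k-1)\|_k\Big)\le c\,\tau^{\nu-1}V(T)^{1/p}T^{1-1/p}.\tag{5}$$

*Proof.* The first claim in (i) follows from the corresponding properties of $\phi$. The volumes agree because $\|\zeta\|_{k+\tau}=\|A^\tau\zeta\|_k$ and $|\det (A|_E)|=1$.

In a complex Jordan basis, each coordinate of $A^i\zeta$ is $\lambda^i$ times a polynomial in $i$ of degree less than $\nu$, where $|\lambda|=1$. A window contains $\nu$ integers with spacing $\lfloor\tau/\nu\rfloor\ge\tau/(2\nu)$. Lagrange interpolation bounds the polynomial on the adjacent windows by $\nu(4\nu)^{\nu-1}$ times its largest modulus at these nodes. This proves (i).

We have $\bar x(k)-\hat x(k)=\sum_{i<k}A^{k-1-i}Bd(i)$. The choice $\bar\zeta(k)=\sum_{i<k}A^{-1-i}\Pi Bd(i)$ therefore gives
$$f_k(\bar\zeta(k))\le\|d(k)\|+\sum_{i<k}\|A^{k-1-i}(I-\Pi)B\|\,\|d(i)\|.$$
The kernel is summable, so Young's inequality proves the claim for $\nu=0$. For $\nu\ge1$, the bound $\|A^j\Pi\|\le c(1+|j|)^{\nu-1}$, $j\in\mathbb Z$, yields
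$$\|\bar\zeta(k)-\bar\zeta(k-1)\|_k\le c\tau^{\nu-1}\|d(k-1)\|.$$
Hence $G\le c\tau^{\nu-1}\sum_{k<T}\|d(k)\|$, and Hölder's inequality gives (5). ∎

On a general convex set, even a tiny violation can force an intervention of order one. We therefore control the number of violations and jumps. We use Grünbaum's inequality in its log-concave form [16]: a closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.

**Lemma III.4.** *Let $1\le\nu\le\tau<\infty$ and $\eta>0$. There is a causal choice of $\zeta(k)$ such that, for every $T$, at most $c(1+T/\tau+G/\eta)$ times $k<T$ satisfy $\zeta(k)\ne\zeta(k-1)$ or $f_k(\zeta(k))>\eta$. The constant is independent of $\tau$ and $\eta$.*

*Proof.* Define the work functions
$$\Psi_0(\zeta)=\|\zeta\|_0,\qquad\Psi_{k+1}(\zeta)=\min_{z\in E}\big\{\Psi_k(z)+f_k(z)+\|\zeta-z\|_{k+1}\big\}.\tag{6}$$
Each $\Psi_k$ is convex, grows at least linearly, and is 1-Lipschitz for $\|\cdot\|_k$. Put $\sigma=\eta/(2n_0+6)$ and $Z_k=\int_Ee^{-\Psi_k/\sigma}$.

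Call $k$ a *failure* if $f_k(\zeta(k))>\eta$. If $k$ starts a window or $k-1$ was a failure, let $\zeta(k)$ be the centroid of $e^{-\Psi_k/\sigma}/Z_k$. Otherwise keep $\zeta(k)=\zeta(k-1)$.

Let $\beta$ be the common volume of the balls of radius $\sigma$, so that $\int_E e^{-\|\zeta\|_k/\sigma}d\zeta=n_0!\,\beta=Z_0$ for every $k$. Since $\Psi_{T-1}(\bar\zeta(T-1))\le G$, the Lipschitz property gives
$$Z_{T-1}\ge e^{-G/\sigma}Z_0.\tag{7}$$

Within a window, $\Psi_{k+1}\ge\Psi_k$ and thus $Z_{k+1}\le Z_k$. At a window boundary, the expression minimized in (6) is $(2c_0+1)$-Lipschitz in $z$ for $\|\cdot\|_{k+1}$. Integration over the ball of radius $\sigma$ around its minimizer shows
$$\beta e^{-2c_0-1}e^{-\Psi_{k+1}(\zeta)/\sigma}\le\int_E e^{-(\Psi_k(z)+\|\zeta-z\|_{k+1})/\sigma}\,dz.$$
Integrating over $\zeta$ gives $Z_{k+1}\le n_0!\,e^{2c_0+1}Z_k$.

Now let $k$ be a failure with $k+1$ in the same window, and let $i\le k$ be the time at which the centroid $\zeta(k)$ was computed. By convexity, $f_k\ge\eta$ on a closed half-space $\mathcal H$ containing $\zeta(k)$. Let $z_0$ minimize $\Psi_i$. We have $\Psi_{k+1}\ge\Psi_i$. By (6) and the Lipschitz property of $f_k$, we also have $\Psi_{k+1}\ge\Psi_i(z_0)+f_k$. Averaging these inequalities yields
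$$\Psi_{k+1}(\zeta)\ge\Psi_i\big(\tfrac{\zeta+z_0}2\big)+\tfrac\eta2\qquad(\zeta\in\mathcal H).$$
Using this on $\mathcal H$ and Grünbaum's inequality on its complement, we obtain
$$Z_{k+1}\le\big(1-e^{-1}+2^{n_0}e^{-n_0-3}\big)Z_i\le\tfrac34Z_i.$$

The intervals $[i,k+1)$ of different failures are disjoint. Comparison with (7) shows that there are at most $c(T/\tau+G/\sigma)$ such failures with $k<T-1$. At most $1+T/\tau$ other failures occur. Every change of $\zeta$ follows a failure or starts a window, which completes the count. ∎

The parameters are tuned by doubling. At time $k$, let $\hat V$ be the least power of two with $\hat V\ge1+V(k+1)$. Let $\hat T$ be the least power of two with $\hat T\ge\max\{k+1,\hat V\}$, and put $\alpha=\hat V/\hat T\le1$. An *epoch* is a maximal interval on which $(\hat V,\hat T)$ is constant. In each epoch, the rule for $\zeta$ is rerun from time zero on the recorded signals with the current parameters. By (5), the data up to any time in the epoch satisfy
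$$G\le c\,\tau^{\nu-1}\hat T\alpha^{1/p}.\tag{8}$$
For $1<a<\infty$, the number $\hat T\alpha^{1/a}=\hat V^{1/a}\hat T^{1-1/a}$ is at least one and grows by a factor of at least $\min\{2^{1/a},2^{1-1/a}\}$ between epochs. Summing over the epochs that begin before $T$ gives
$$\sum\hat T\alpha^{1/a}\le c\,\Phi_a(V(T)+1,T).\tag{9}$$

Choose $\epsilon\in(0,1]$ by $\epsilon^p=\alpha^{1/(s+1)}$. For $\nu\ge1$, use Lemma III.4 with $\eta=\rho\epsilon$ and $\tau=\nu\lceil\alpha^{-1/(s+1)}\rceil$. Call $k\ge1$ *regular* if it lies in the epoch of $k-1$, $\zeta(k)=\zeta(k-1)$, and $f_k(\zeta(k))\le\rho\epsilon$. All other times are *irregular*.

Simulate $\omega(k+1)=A_K\omega(k)+w(k)$ from some $\omega(0)\in\Omega$, and put
$$(g,q)=(1-\epsilon)(r,u_L)+\epsilon(\omega,K\omega).$$
At a regular time, $(r,u_L)$ is within $\rho\epsilon$ of $\mathcal C$. Convexity and Assumption III.1 then give $(g,q)\in\mathcal C$.

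Finally, fix a norm $|\cdot|$ with $|A_Ke|\le\mu|e|$ for some $\mu<1$, scaled so that $|e|\le1$ implies $\|(e,Ke)\|\le\rho$. Let $R$ be the diameter of $\mathcal X$ in this norm, and put $\gamma=(1-\mu)/(1+R)$.

**Algorithm 1.** Initialize $\theta\in(0,1)$ and $y\in\mathcal X$ such that $x=(1-\theta)y+\theta\omega$, and enter the mode *retreat*. At each time $k$:

1. If $k$ is irregular, set the mode to *retreat*. If $k$ is regular and $\theta=1$, set $y\leftarrow g(k)$ and the mode to *follow*.
2. In mode *follow*, put $v=q(k)$ and $\theta^+=\max\{\epsilon,\theta/(1+\gamma)\}$.
3. In mode *retreat*, put $v=\kappa(y,u_L(k))$ and $\theta^+=\min\{1,(1+\gamma)\theta\}$.
4. Apply $u(k)=(1-\theta)v+K\big(x(k)-(1-\theta)y\big)$.
5. Once $w(k)$ is known, set $y\leftarrow Ay+Bv+w(k)$ and $\theta\leftarrow\theta^+$.

The initialization is possible at every interior state. If $\{x\}\oplus\rho'\mathbb B\subseteq\mathcal X$, one can take $\theta=\rho'/(\rho'+D)$.

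Under Assumption III.2 we begin every retreat, including the first, with $H$ steps of the backup law. We then reinitialize with $\theta=\rho/(\rho+D)$ and continue that retreat. Without Assumption III.2, initial states on the boundary of $\mathcal X$ are handled by applying $\kappa$ throughout.

**Theorem III.5.** *Let Assumption III.1 hold and let $\nu<\infty$. Then Algorithm 1 is a filter for $\mathcal C$, so the constraints are satisfied at all times from every $x(0)\in\mathcal X$. For all $T\ge1$, learning signals and disturbances, the following bounds hold.*

*(a) If $x(0)$ is an interior point of $\mathcal X$, then, with $c$ depending also on $x(0)$,*
$$J(T)\le c\,\log(T+1)\,\Phi_{s+1}(V(T)+1,T).$$

*(b) If Assumption III.2 holds, then for every $x(0)\in\mathcal X$,*
$$J(T)\le c\,\Phi_{s+1}(V(T)+1,T).$$

*Proof.* We first prove safety. In mode *follow* we have $y=g(k)$, because $g(k)=Ag(k-1)+Bq(k-1)+w(k-1)$ at regular times. Thus $(y,v)\in\mathcal C$ in both modes, and $y$ remains in $\mathcal X$.

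Define $e$ by $x=(1-\theta)y+\theta(\omega+e)$. Initialization gives $e=0$, and replacing $y$ when $\theta=1$ does not change $e$. If $|e|\le1$, then
$$(x,u)=(1-\theta)(y,v)+\theta\big(\omega+e,\,K(\omega+e)\big)\in\mathcal C.$$
At the next time,
$$e^+=\frac{\theta}{\theta^+}A_Ke+\Big(1-\frac{\theta}{\theta^+}\Big)(y^+-\omega^+).$$
Since $|1-\theta/\theta^+|\le\gamma$, we obtain $|e^+|\le(1+\gamma)\mu+\gamma R\le1$. Steps of the backup law or of $\kappa$ are certified by definition. Safety follows by induction.

Next we bound the number $M$ of irregular times before $T$. For $\nu=0$, Lemma III.3 allows at most $1+c\hat V/\epsilon^p\le c\hat T\alpha^{1/2}$ of them in an epoch. For $\nu\ge1$, Lemma III.4 and (8) allow at most
$$c\big(1+\hat T/\tau+\tau^{\nu-1}\hat T\alpha^{1/p}/\epsilon\big)\le c\,\hat T\alpha^{1/(s+1)},$$
because $s=p\nu$ implies $\frac1p-\frac{\nu-1}{s+1}-\frac1{p(s+1)}=\frac1{s+1}$. The sum of $\epsilon^p$ over an epoch has the same bound. By (9),
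$$M+\sum_{k<T}\epsilon(k)^p\le c\,\Phi_{s+1}(V(T)+1,T).\tag{10}$$

There are at most $M$ maximal intervals in mode *follow*. Within one of them, $\theta=\max\{\epsilon,(1+\gamma)^{-i}\}$ after $i$ steps, and
$$\|u-u_L\|\le\|u-q\|+\|q-u_L\|\le\theta D+\epsilon(D+\rho).$$
Together they contribute at most $c\big(M+\sum_{k<T}\epsilon(k)^p\big)$ to $J(T)$.

Every retreat starts at an irregular time. Once $\theta=1$, it continues only at irregular times. In case (b), it reaches $\theta=1$ in a bounded number of steps. In case (a), it does so within $c\log(T+1)$ steps, since $\alpha\ge1/(2T)$ before time $T$. The number of retreat steps is therefore at most $cM$ in case (b) and $cM\log(T+1)$ in case (a). By (3), their cost is at most $c$ times their number plus $cV(T)$. Together with (10), this proves both bounds. ∎

### B. A sharper scheme for polytopic sets

Let $\mathcal C$ be a polytope. Hoffman's theorem [17] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, with a factor depending only on the coefficient matrix. Applied to the input sections of $\mathcal C$, it gives $L\ge1$ such that
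$$\|\kappa(y,u_L)-u_L\|\le L\,\phi(y,u_L)\qquad(y\in\mathcal X,\ u_L\in\mathbb R^m).\tag{11}$$
Small violations can now be repaired by small interventions. We measure the quality of a reference by its *defect*
$$\delta(k)=\phi_k+\|r(k)-Ar(k-1)-Bu_L(k-1)-w(k-1)\|,\qquad\phi_k=\phi(r(k),u_L(k)).$$
For $k=0$, the second term is $\|r(0)-x(0)\|$. By (2), every reference satisfies
$$\delta(k)\le D+c(\phi_k+\phi_{k-1})\qquad(k\ge1).\tag{12}$$

We use the following result of Sellke [12, Theorem 1.1]. Fix a normed space of dimension $n_0$ and a starting point $z_{-1}$. There is a deterministic rule that chooses $z_k$ after seeing a finite nonnegative convex function $f_k$, such that every partial sum of $f_k(z_k)+\|z_k-z_{k-1}\|$ is at most $n_0+1$ times its minimum over all sequences with that starting point.

**Lemma III.6.** *Let $1\le\nu<\infty$. For every admissible $\tau$ there is a causal reference of the form (4) with $\sum_{k<T}\delta(k)\le c(G+T/\tau)$ for all $T$. The constant is independent of $\tau$.*

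*Proof.* Run Sellke's rule separately in each window, using the norm of that window. Start window $0$ at the origin. Start window $j\ge1$ at a point $\zeta_j$ minimizing the maximum of $f_k$ over window $j-1$.

Let $G_j$ be the part of (5) belonging to window $j$, and let $\bar\zeta_j$ be the last value of $\bar\zeta$ in window $j-1$. The Lipschitz property gives $f_k(\bar\zeta_j)\le G_{j-1}$ throughout window $j-1$. The same bound therefore holds for $\zeta_j$. Both associated states are within $G_{j-1}$ of $\mathcal X$, so
$$\|A^k(\zeta_j-\bar\zeta_j)\|\le D+2G_{j-1}$$
on that window. By Lemma III.3(i), the chasing cost in window $j$ is at most
$$(n_0+1)\big(G_j+c_0(D+2G_{j-1})\big).$$
In window $0$ it is at most $(n_0+1)G_0$.

Except at the first time of a window $j\ge1$, the defect is at most the chasing cost of the step. At those times, of which there are at most $T/\tau$, use (12). Summation proves the claim. ∎

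To follow this reference, we keep a fraction $\theta$ of the state on a backup trajectory and adapt that fraction to the tracking error. Put $\Lambda=\max\{1,\|A\|+L\|B\|\}^H$ and $\gamma'=\rho/(4D)\le1/8$.

**Algorithm 2.** Initialize $\theta=0$ and $y=b=x(0)$. At each time $k$:

1. If $k$ is a multiple of $H$, let $r^\circ$ be the point of $\mathcal X$ nearest to $r(k)$, and perform these updates in order.
   - Set $y\leftarrow y+t(r^\circ-y)$, with the largest $t\in[0,1]$ such that $t(1-\theta)\|r^\circ-y\|\le\theta\rho/4$.
   - Set $\theta\leftarrow\min\{1,(1-\gamma')\theta+4\Lambda\|r^\circ-y\|/\rho\}$.
   - Set $b\leftarrow(x(k)-(1-\theta)y)/\theta$, or $b\leftarrow x(k)$ if $\theta=0$, and restart the backup law at $b$.
2. Let $v=\kappa(y,u_L(k))$, and let $u_B$ be the backup input for $b$. Apply $u(k)=(1-\theta)v+\theta u_B$.
3. Once $w(k)$ is known, set $y\leftarrow Ay+Bv+w(k)$ and $b\leftarrow Ab+Bu_B+w(k)$.

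**Proposition III.7.** *Let $\mathcal C$ be a polytope satisfying Assumption III.2. For every causal reference, Algorithm 2 is a filter for $\mathcal C$, and*
$$\|u(k)-u_L(k)\|\le c\sum_{i\le k}(1-\gamma')^{(k-i)/H}\delta(i).\tag{13}$$

*Proof.* We maintain $x=(1-\theta)y+\theta b$ with $y,b\in\mathcal X$. This implies $(x,u)\in\mathcal C$ and is preserved by steps 2 and 3.

For step 1, let $y'\in\mathcal X$ and $\theta'$ be the new values, and put $\tilde\theta=(1-\gamma')\theta$. If $\theta>0$, a backup maneuver has just ended, so $\{b\}\oplus\rho\mathbb B\subseteq\mathcal X$. We have $x=(1-\tilde\theta)y'+\tilde\theta\tilde b$, where
$$\tilde b-b=\frac{\gamma'\theta(b-y')+(1-\theta)(y-y')}{\tilde\theta},\qquad\|\tilde b-b\|\le\frac{\rho/4+\rho/4}{7/8}\le\rho.$$
Hence $x\in\{(1-\tilde\theta)y'\}\oplus\tilde\theta\mathcal X$. This also holds for $\theta=0$, since then $x=y=y'$. As $\theta'\ge\tilde\theta$, convexity shows that the new $b$ belongs to $\mathcal X$.

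Let $\theta_j$ and $\Delta_j=\|r^\circ-y\|$ be the values after step 1 at time $jH$. Put $a(k)=\|y(k)-r(k)\|+\phi_k$. By (11), $\|v-u_L\|\le La(k)$. Consequently $a(k+1)\le\Lambda^{1/H}a(k)+\delta(k+1)$ until the next update. Since $a(jH)\le\Delta_j+2\delta(jH)$,
$$a(k)\le\Lambda\Big(\Delta_j+2\sum_{i=jH}^k\delta(i)\Big),\qquad jH\le k\le(j+1)H,\tag{14}$$
where the last value is taken before the update.

Projection onto $\mathcal X$ is nonexpansive, so (14) also bounds $\|r^\circ-y\|$ before that update. If $t=1$, then $\Delta_{j+1}=0$. If $t<1$, then $\theta_j<1$, and $y$ moves towards $r^\circ$ by at least $\theta_j\rho/4\ge\Lambda\Delta_j$. In both cases,
$$\Delta_{j+1}\le2\Lambda\sum_{i=jH}^{(j+1)H}\delta(i),\qquad\theta_{j+1}\le(1-\gamma')\theta_j+4\Lambda\Delta_{j+1}/\rho.$$
Initially $\Delta_0\le\delta(0)$ and $\theta_0\le4\Lambda\delta(0)/\rho$. Inserting these recursions and (14) into $\|u(k)-u_L(k)\|\le La(k)+D\theta_j$ proves (13). ∎

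**Theorem III.8.** *Let $\mathcal C$ be a polytope satisfying Assumption III.2, and let $\nu<\infty$. There is a filter for $\mathcal C$ such that, for all $x(0)\in\mathcal X$, $T\ge1$, learning signals and disturbances,*
$$J(T)\le c\,\Phi_s(V(T)+1,T).$$
*For $\nu\le1$, the argument $V(T)+1$ can be replaced by $V(T)$. In particular, if $A$ has bounded powers and $p=1$, then $J(T)\le c\,V(T)$.*

*Proof.* Use Algorithm 2. For $\nu=0$, take $r=\hat x$, so that $\delta(k)=f_k(0)$. The claim follows from (13), Young's inequality and Lemma III.3.

For $\nu\ge1$, note that (3) implies $\|u-u_L\|^p\le c(\|u-u_L\|+\|d\|^p)$, as is seen by separating the cases $\|d\|\le D$ and $\|d\|>D$. By (13),
$$J(T)\le c\Big(V(T)+\sum_{k<T}\delta(k)\Big).$$
For $\nu=1$, apply Lemma III.6 with $\tau=\infty$ and use (5).

For $\nu\ge2$, apply Lemma III.6 in each epoch with $\tau=\nu\lceil\alpha^{-1/s}\rceil$. By (8), the defects of that run sum to at most
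$$c\big(\tau^{\nu-1}\hat T\alpha^{1/p}+\hat T/\tau\big)\le c\,\hat T\alpha^{1/s}.$$
Changes of epoch are covered by (12), and (9) completes the proof. ∎

### C. Optimality of the bounds

**Theorem III.9.** *Let $x(0)=0$ and $0\in\mathcal W$.*

*(a) For every system and certified set satisfying Assumption III.1, including the case $\nu=\infty$, there is $c>0$ with the following property. For every filter for $\mathcal C$, every $T\ge1$ and every $\bar V\ge1$, some learning signal gives, with $w\equiv0$,*
$$V(T)\le\bar V\quad\text{and}\quad J(T)\ge c\,\Phi_s(\bar V,T).$$

*(b) For every finite $\nu$, there are a system and a certified set satisfying Assumptions III.1 and III.2 for which (a) holds with $\Phi_{s+1}$ in place of $\Phi_s$.*

*Proof.* First propose an input at distance $\bar V^{1/p}$ from $\{u:(0,u)\in\mathcal C\}$. Afterwards, propose the inputs of a certified trajectory that begins with the nearest admissible input. This gives $J(T)\ge V(T)=\bar V$.

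That signal settles the exponent $a=1$ and the case $T\le\bar V$. In the other cases it suffices to construct a second signal with $V(T)\le\bar V$ and
$$J(T)\ge c\,\bar V^{1/a}T^{1-1/a}-c',\tag{15}$$
where $a=s$ in (a) and $a=s+1$ in (b). Indeed, since $\bar V\ge1$, the larger of the two costs is at least a constant times $\Phi_a(\bar V,T)$.

In (a), $0\in\mathcal W$ implies $0\in\Omega$, and thus $\rho\mathbb B\subseteq\mathcal C$. All trajectories stay in the reachable subspace, which by stabilizability contains all modes on or outside the unit circle. We restrict to this subspace. Any state can then be steered to any other in $n$ steps, with inputs linear in the two states.

*Part (a) for $1\le\nu<\infty$.* We first construct slow transfers. Take a Jordan chain $Av_1=\lambda v_1$, $Av_i=\lambda(v_i+v_{i-1})$, of length $l$ with $|\lambda|=1$, and put $\xi=\operatorname{Re}v_1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals zero below $1/3$ and one above $2/3$. For a starting time $t$ and duration $\tau$, put $\psi(k)=\chi((k-t)/\tau)$. With the forward difference $\nabla$, define
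$$z(k)=\operatorname{Re}\Big(\lambda^k\sum_{i=1}^l\nabla^{i-1}\psi(k)\,v_i\Big).$$
Direct calculation gives
$$z(k+1)-Az(k)=\operatorname{Re}\big(\lambda^{k+1}\nabla^l\psi(k)\,v_l\big)=O(\tau^{-l}).$$
Generate each residual by inputs at times $k-n+1,\dots,k$, and superpose these inputs. For large $\tau$, this steers $0$ at time $t$ exactly to $A^{t+\tau}\xi$ at time $t+\tau$. The inputs are $O(\tau^{-l})$ and the states are $\psi(k)A^k\xi+O(1/\tau)$, uniformly in $t$. By linearity, the case $l=1$ applies to every $\xi$ in the real space $E_0$ spanned by the real and imaginary parts of eigenvectors with $|\lambda|=1$.

The closure $\Gamma$ of $\{A^k|_{E_0}:k\in\mathbb Z\}$ is a compact group. Each of its elements is a limit of powers with exponents tending to $+\infty$. The set
$$\mathcal Q=\{\zeta\in E_0:(U\zeta,0)\in\mathcal C\text{ for all }U\in\Gamma\}$$
is a compact, convex, $\Gamma$-invariant neighborhood of zero in $E_0$. Choose a chain of length $\nu$ with $\xi\ne0$, scaled so that $\xi$ is on the boundary of $\mathcal Q-\mathcal Q$ in $E_0$. Write $\xi=\zeta^+-\zeta^-$ with $\zeta^\pm\in\mathcal Q$.

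We claim that there are $\ell$ and $\beta>0$ with the following *separation property*. If two certified trajectories of length $\ell$ have an initial difference within $\beta$ of $\frac32\Gamma\xi$, then one of their inputs has norm greater than $\beta$.

Otherwise, compactness yields states $x,x'$ with $x-x'\in\frac32\Gamma\xi$ and $(A^kx,0),(A^kx',0)\in\mathcal C$ for all $k\ge0$. Their orbits are bounded, so both states lie in $E_0\oplus E_s$. Taking limits along powers of $A$ shows that their $E_0$-components lie in $\mathcal Q$. Hence $\frac32\xi\in\mathcal Q-\mathcal Q$, a contradiction.

We say that a trajectory is *at* $\zeta$ when its state is $A^k\zeta$. Since $\rho\mathbb B\subseteq\mathcal C$, the transfers from $0$ to $\frac34\zeta^-$ and between $\frac34\zeta^-$ and $\frac34\zeta^+$ are certified for all durations at least some $\tau_0$. The learning signal first performs the transfer to $\frac34\zeta^-$ in $\tau_0$ steps. It then repeats rounds of three parts:

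1. zero input for $\tau\ge\tau_0$ steps;
2. the $\tau_0$-step transfer input for $\frac34\xi$, or its negative;
3. zero input for $\ell$ steps.

The comparator knows the sign. During part 1 it moves, if necessary, to the endpoint from which part 2 leads to the other endpoint. Otherwise it follows the learning signal. Its cost per round is at most $c\tau^{1-p\nu}=c\tau^{1-s}$.

The filter reaches the same state at the end of part 1 for both signs. If its changes during part 2 are small for both signs, the two resulting states differ by a vector close to $\frac32\Gamma\xi$. The separation property therefore shows that, for one sign, the filter makes a change of at least a fixed positive size in part 2 or 3. Choose that sign in every round, and propose zero after the last complete round. Then $V(T)\le cT\tau^{-s}$ and $J(T)\ge cT/\tau-c'$. Taking $\tau$ to be a sufficiently large multiple of $(T/\bar V)^{1/s}$ proves (15).

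*Part (a) for $\nu=\infty$.* Take $Av_1=\lambda v_1$ with $|\lambda|>1$, with $v_1$ real if $\lambda$ is real. The free trajectory $\xi(k)=\operatorname{Re}(\lambda^kv_1)$ decays exponentially backwards and grows without bound forwards. Let $(z,v)$ follow $\xi$ with zero input until time $0$, move to the origin in $n$ steps, and then stay there. This two-sided trajectory is absolutely summable. For signs $\sigma_j$ and $\ell\ge n$, propose
$$u_L(k)=\varepsilon\sum_{j\ge1}\sigma_jv(k-j\ell).$$
In its first $n$ steps, the comparator joins the trajectory $\varepsilon\sum_j\sigma_jz(k-j\ell)$. It needs no further changes. For a small $\varepsilon>0$ independent of $\ell$ and the signs, it is certified and costs at most one.

Choose $\ell$ with $2\varepsilon\|\xi(\ell)\|>D+1$. If the filter made no changes on $[j\ell,(j+1)\ell)$, reversing $\sigma_j$ would alter $x((j+1)\ell)$ by a vector of norm $2\varepsilon\|\xi(\ell)\|$. Both actual states lie in $\mathcal X$, so one sign forces a change of fixed positive size on that interval. Choosing the signs successively gives $J(T)\ge cT-c'$.

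*Part (b).* Let $\mathcal W=\{0\}$, and use inputs $(u_a,u_b,u_c)\in\mathbb R^2\times\mathbb R\times\mathbb R$. The state consists of $x_a\in\mathbb R^2$, with $x_a^+=u_a$, and a chain of $\nu$ integrators $\nabla^\nu h=u_b$. For $\nu=0$, replace the chain by $h^+=u_b$. The input $u_c$ enters only the constraints.

For $i\ge1$, put $a_i=(\cos2^{-i},\sin2^{-i})$ and $\eta_i=4^{-i}/32$. Require all state and input coordinates to lie in $[-1,1]$, and
$$a_i^\top x_a+|h-2\eta_iu_c|\le1+\eta_i\qquad(i\ge1).\tag{16}$$
Let $\mathcal C$ consist of the first pairs of all trajectories that obey these requirements and reach the origin in $\nu+2$ steps. This is a certified set and a neighborhood of the origin. Both assumptions hold, with $\Omega=\{0\}$ and $H=\nu+2$.

Fix a large $i$, and put $\eta=\eta_i$ and $\tau=\lceil\eta^{-p}\rceil$. Use rounds of $3\tau$ steps, and propose $(a_i,0,0)$ with at most one exception per complete round. The exception is the first time $k_0$ in the middle third at which the filter's state has $\|x_a-a_i\|\le\eta/2$. At that time, propose $u_c=\varsigma\in\{-1,1\}$ with $\varsigma h\le0$.

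If $k_0$ exists, (16) forces $\varsigma u_c\le3/4$, at a cost of at least $4^{-p}$. If it does not, the filter has paid at least $\tau(\eta/2)^p\ge2^{-p}$ in that round. Hence $J(T)\ge4^{-p}\lfloor T/(3\tau)\rfloor$.

The comparator changes only $u_b$, so that $|h|\le\eta$ always and $h(k_0)=\varsigma\eta$. For $\nu\ge1$, it lets $h$ follow a fixed smooth bump scaled to width $\tau$ and height $\eta$. This costs at most $c\eta^p\tau^{1-p\nu}\le c\tau^{-s}$. For $\nu=0$, one pulse costs $\eta^p\le2\tau^{-s}$.

The comparator satisfies constraint $i$ of (16) by construction. It satisfies the others because $1-\cos t\ge t^2/4$ on $[-1,1]$ implies $1-a_i^\top a_j\ge\eta_i+\eta_j$ for $j\ne i$. After any step it could use $u_a=0$, $u_c=0$ and deadbeat inputs of size $O(\eta)$. It is therefore certified for large $i$, and $V(T)\le cT\tau^{-s-1}$.

Consecutive available values of $\tau$ have bounded ratio. We can thus choose $\tau$ of order $(T/\bar V)^{1/(s+1)}$ with $V(T)\le\bar V$, which proves (15). ∎

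**Remark III.10.** For $\nu\ge1$, the references require integrals over a space of dimension $n_0$ and may use the entire recorded history. The doubling rule also evaluates $V(k+1)$. The constant $\Lambda$ can be exponential in $H$.

## IV. Design of $\mathcal C$ from $\Omega$ and $\mathcal S_f$

The scheme in [1] is specified by a feedback $K$, a tube $\Omega$, a horizon $N$ and a terminal safe set $\mathcal S_f$. Its safe set is $\mathcal X_N\cup\mathcal S_f$, where $\mathcal X_N$ is the feasible set of its optimization problem. We now derive certified sets from the same data.

Let $\mathcal O$ be the set of states from which $u=Kx$ satisfies the constraints forever under all disturbances. Following [18], consider plans
$$u_i=Kx_i+q_i,\qquad i=0,\dots,N-1,$$
that robustly satisfy the constraints and end in $\mathcal O$. Let $\mathcal C_N$ be the set of their first pairs. Let $\mathcal C_{\max}$ be the union of all subsets of $\mathbb X\times\mathbb U$ that satisfy (2) with their own projections.

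**Proposition IV.1.** *Let $A_K$ be Schur stable. Let $\Omega$ be nonempty and compact, with $A_K\Omega\oplus\mathcal W\subseteq\Omega$ and $\Omega\times K\Omega$ in the interior of $\mathbb X\times\mathbb U$.*

*(i) $\mathcal C_N$ is a polytopic certified set satisfying Assumptions III.1 and III.2. If $\mathcal S_f\subseteq\mathcal O$, it contains every state-input pair feasible in [1], and its projection contains $\mathcal X_N\cup\mathcal S_f$. For polytopic $\mathcal W$, the same holds when $q_i$ may depend affinely on earlier disturbances, as in [2].*

*(ii) $\mathcal C_{\max}$ is a certified set satisfying Assumption III.1. It contains every trajectory of every robustly safe controller. Its projection contains $\mathcal X_N\cup\mathcal S_f$ for every terminal safe set allowed in [1].*

*Proof.* Fix $\omega_0\in\Omega$. Under $u=Kx$,
$$x_i\in\{A_K^i(x_0-\omega_0)\}\oplus\Omega.\tag{17}$$
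For $x_0\in\mathbb X$, the constraints are therefore automatically satisfied after a fixed number of steps. Hence $\mathcal O$ is a polytope, as in [19]. By (17), it also contains $\Omega\oplus2\rho\mathbb B$ for some $\rho>0$.

The requirements on a plan are finitely many linear inequalities in $(x_0,q_0,\dots,q_{N-1})$, so $\mathcal C_N$ is a polytope. For affine plans, impose the requirements at the vertices of $\mathcal W^N$. Shifting a plan and appending $q=0$ proves (2).

A pair sufficiently close to $(e,Ke)$, $e\in\Omega$, is admissible and has all its successors in $\mathcal O$. This gives Assumption III.1, after decreasing $\rho$. Following a plan and then applying $Kx$ is certified. By (17), it reaches $\Omega\oplus\rho\mathbb B$ at a fixed time, which gives Assumption III.2.

A solution of the problem in [1], with nominal states $z_i$ and inputs $v_i$, defines the plan $q_i=v_i-Kz_i$. This plan ends in $\{z_N\}\oplus\Omega\subseteq\mathcal S_f\subseteq\mathcal O$. Since the projection of $\mathcal C_N$ contains $\mathcal O$, part (i) follows.

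Property (2) is preserved by unions and, by linearity and compactness, by closed convex hulls. Thus $\mathcal C_{\max}$ is a certified set containing $\mathcal C_N$. The pairs that a robustly safe controller visits under all disturbance sequences form a set satisfying (2). Together with [1, Theorem III.5], this proves (ii). ∎

The condition $\mathcal S_f\subseteq\mathcal O$ holds for $\mathcal S_f=\Omega$ and for every terminal set that is admissible and robustly invariant under $K$. For $\mathcal C_N$, both $\kappa$ and the projection in Algorithm 2 are quadratic programs.

The set $\mathcal C_{\max}$ may be difficult to compute. With this choice, however, Theorem III.5(a) compares with every robustly safe trajectory, and Theorem III.9(a) applies to every deterministic safety filter.

## V. Application to examples

We first show why a filter must sometimes change an input that is itself certifiable. Consider the shift register
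$$x(k+1)=\big(u(k),\,x_1(k),\,x_2(k)\big),$$
subject to $|u|\le1$, $|x_i|\le1$ and $|x_1+x_2+2x_3|\le1$. Take $\mathcal W=\Omega=\mathcal S_f=\{0\}$, $K=0$, $N\ge8$ and $p=1$. Let $x(0)=(1,0,0)$ and $u_L\equiv0$.

From any admissible state $(1,0,x_3)$, the inputs $-\frac12,-\frac12,\frac12,0,0,0$ reach the origin within the constraints. Hence $V(T)\le3/2$ for all $T$, with respect to $\mathcal C_N$.

At $(\pm1,0,x_3)$, the input zero leads to $(0,\pm1,0)$. There, the only admissible input is $\mp1$, which leads to $(\mp1,0,\pm1)$. Appending the six inputs above, with the appropriate sign, shows that the input zero was certifiable.

Every filter that leaves certifiable inputs unchanged therefore remains on this cycle and incurs $J(T)=\lfloor T/2\rfloor$. This includes the scheme of [1], and enlarging the safe set does not help. The filter of Theorem III.8 keeps $J(T)$ bounded.

Next consider plants with modes on the unit circle, under the hypotheses of Proposition IV.1 and with $\mathcal C=\mathcal C_N$, $0\in\mathcal W$ and $x(0)=0$. Theorems III.8 and III.9, together with (3), give the exact order of the best guarantee for $1\le V\le T$.

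| Plant | $p=1$ | $p=2$ |
|---|---|---|
| integrator or undamped oscillator | $V$ | $V^{1/2}T^{1/2}$ |
| double integrator | $V^{1/2}T^{1/2}$ | $V^{1/4}T^{3/4}$ |
| exponentially unstable plant | $T$ | $T$ |

## VI. Conclusion

For a tube strictly inside the certified set and spectral radius at most one, the safety guarantee of linear MPSC can be combined with a bound on the cumulative intervention relative to the best certified trajectory in hindsight. Under the return property, the optimal exponent is $s$ for every polytopic certified set and $s+1$ in the worst case over convex sets. For interior initial states, the bound with exponent $s+1$ extends to the maximal safe set at the price of a logarithmic factor. We have not determined whether this factor is necessary, or whether bounded memory suffices in the presence of modes on the unit circle.
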